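# THE FORECASTING CAPACITY OF MEAN-FIELD NEURAL DIFFERENTIAL EQUATIONS: A COALITION SEES TWICE AS FAR AS ITS MEMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A mean-field predictor starts a noisy agent from each past observation, lets the agents interact, and reports their average. We determine how far ahead such a system can forecast. Drifts may be arbitrarily complex, and the resource we charge is the *interaction energy*, the integrated signal-to-noise ratio of the pair force. Consider a smooth observable system whose Kolmogorov–Sinai entropy $h$ satisfies Pesin's formula, and agents whose spread is subexponential in the horizon. The least energy that makes the average accurate for $H$ steps, and the individual agents accurate for $J\le H$ steps, is
$$2h(H+J)+o(H).$$
At equal energy, a coalition can therefore forecast twice as far as individuals can. The lower bound covers general pair interactions and any number of observations. It is attained by the graphon architecture of Park and Kong with any continuous positive graphon.

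## 1 INTRODUCTION

Neural differential equations model sequences without fixing a sampling grid. Park & Kong (2026) take this idea to the limit of infinitely many observations. In their model each observation launches a diffusing agent, the agents interact through a graphon, and the population mean is the forecast. Their theory concerns the convergence of training and of finite samples to the mean-field limit. It leaves open what that limit can predict: *How far into the future can a coalition of noisy agents see, and how much does it gain over its members?*

An agent learns about the other observations only through the force they exert on it, and this force competes with Brownian noise. The population is thus a communication system. It has no informed transmitter, since the fine detail that determines a chaotic future is stored only in the *law* of the agents. We find the capacity of this system through two contributions:

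- We prove an information inequality for McKean–Vlasov diffusions. To leading order, the information gained by a large sample of agents plus the information gained by one agent is at most half the interaction energy. The drift and the dimension do not enter.

- We construct graphon predictors that attain this bound for nonlinear chaotic signals, with no assumption of uniform hyperbolicity. In the optimal coalition, a small group follows the dynamics while the other agents amplify its signals and learn almost nothing.

**Problem Setup.** A hidden state $\theta\in\mathbb R^k$ is drawn from an ergodic invariant law $\pi$ of a map $f$. It generates the signal
$$y_{j+u}=\Gamma(u,f^j\theta)\in\mathbb R^d,\qquad j=0,1,\dots,\quad u\in[0,1).$$
The past is $[0,1]$ and the future is $[1,H+1]$. An observation is $(U,\,y_U+\sigma_0\xi)$, where $U$ is uniform on $[0,1]$, $\xi$ is standard normal, and $U,\xi,\theta$ are independent. We assume that $f$ is $C^2$ and that the noiseless past determines $\theta$ smoothly. The precise assumptions are (H1)–(H3) in Section A.3.

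Let $h$ be the entropy of $(f,\pi)$ in nats, let $\lambda_1\ge\dots\ge\lambda_k$ be its Lyapunov exponents, and put $\chi=\sum_i\lambda_i^+$. One always has $h\le\chi$ (Ruelle, 1978). *Pesin's formula* $h=\chi$ holds, for instance, for Sinai–Ruelle–Bowen (SRB) measures of $C^2$ diffeomorphisms (Ledrappier & Young, 1985).

## 2 MEAN-FIELD PREDICTORS AND THEIR CAPACITY

**Definition 2.1.** *(Predictors) A predictor is a solution on $[0,H+1]$ of*
$$dX_t=b(t,U,X_t)\,dt+\mathbb E\big[K(t,U,X_t,U',X'_t)\mid\theta,U,X_t\big]dt+\sigma\,dB_t,\qquad X_0=y_U+\sigma_0\xi. \tag{1}$$
*Primes denote a copy that is conditionally independent given $\theta$. The coefficients are measurable, do not depend on $\theta$, and satisfy $|b|+|K|\le C(1+|x|)$ for some $C$. A graphon predictor has*
$$K(t,u,x,v,x')=a(t,u,x)\,W(u,v)\,\psi(x-x'),\qquad \psi(x)=\frac{x}{\max(|x|,r_0)},$$
*where $a\ge0$ and $b$ are bounded and uniformly Lipschitz in $x$. The graphon $W$ and the radius $r_0>0$ are fixed in advance.*

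The map $\psi$ is a continuous version of the normalization $x/|x|$ used by Park & Kong. Two further notions are needed.

*(A) Interaction Energy.* We set
$$\mathcal E=\frac1{\sigma^2}\int_0^{H+1}\mathbb E\,|K(t,U,X_t,U',X'_t)|^2\,dt .$$
The drift $b$ is free of charge, so memory and private computation cost nothing.

*(B) Forecasting Task.* We measure the accuracy of the coalition, the accuracy of its members, and their spread.

**Definition 2.2.** *(Task) For integers $0\le J\le H$, a predictor solves the task $(H,J,\varepsilon,R)$ if*
$$\int_1^{H+1}\!\mathbb E\big|\mathbb E[X_t|\theta]-y_t\big|^2dt\le\varepsilon^2H,\qquad \int_1^{J+1}\!\mathbb E|X_t-y_t|^2dt\le\varepsilon^2J,\qquad \int_1^{H+1}\!\mathbb E|X_t|^2dt\le R^2H .$$

**Theorem 2.3.** *(Forecasting Capacity) Assume (H1)–(H3). Let $H\to\infty$, and let $J,\varepsilon,R$ depend on $H$ with $0\le J\le H$, $\varepsilon\to0$, $R\to\infty$ and $\log(R/\varepsilon)=o(H)$.*

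*(i) Every predictor that solves the task has $\mathcal E\ge2h(H+J)-o(H)$.*

*(ii) Some graphon predictor solves the task with $\mathcal E\le2\chi(H+J)+o(H)$.*

*Under Pesin's formula, the least energy is therefore $2h(H+J)+o(H)$.*

When $h=\chi>0$, energy $\mathcal E$ buys a coalition horizon of $\mathcal E/2h$ or an individual horizon of $\mathcal E/4h$, to leading order. The shape of the graphon affects neither number. The proof also gives three extensions.

1. **Sampled predictors.** Take $N$ observations, average the force over the other $N-1$ agents, and report the empirical mean. In $\mathcal E$, let the primes refer to a second agent. Then (i) holds uniformly in $N\ge2$, and (ii) holds when $N$ is large enough in terms of $H$.
2. **Aggregation weights.** Part (i) holds if $X_t$ is replaced in Definition 2.2 by any function of $t$ and the agent's label and path, such as $w(U)X_t$.
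3. **Neural coefficients.** In (ii), $a$ and $b$ may be neural networks with clipped outputs.

Some restriction on the spread is necessary. Without one, the architecture is universal at vanishing energy.

**Proposition 2.4.** *(Universality) Assume only (H3). Let $y$ be any bounded measurable process, and let $\theta$ be its past, viewed in $L^2([0,1];\mathbb R^d)$. For every $H$ and $\delta>0$, some graphon predictor has $\mathcal E\le\delta$ and*
$$\int_1^{H+1}\mathbb E\big|\mathbb E[X_t|\theta]-\mathbb E[y_t|\theta]\big|^2dt\le\delta .$$

## 3 BOUNDING WHAT A COALITION CAN LEARN

Tag $n$ agents. Let $I_n^0$ be the mutual information between $\theta$ and their initial data $(U^i,X_0^i)_{i\le n}$. Let $\Delta_n$ be the mutual information between $\theta$ and their paths, conditional on those data.

**Proposition 3.1.** *(Information Inequality) Let $\theta$ be any random parameter determining the initial law in (1). For every $n\ge2$,*
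$$\Delta_n+\frac{n-2}{n}\,\Delta_1\le\frac{n-1}{2n}\,\mathcal E. \tag{2}$$
*The same holds for sampled predictors with $N\ge n$.*

To see the mechanism, split the energy into the squared mean force and the variance of the pair force around that mean. One agent learns only from the mean force. A large sample can already estimate the mean force from its own members, so the variance limits what it gains. Whatever one agent knows, the sample knows too, and individual knowledge is therefore charged to both parts.

Theorem 2.3 with $J=H$ shows that (2) is asymptotically an equality for every fixed $n$. The inequality also limits collective chaos in general.

**Corollary 3.2.** *(Entropy of McKean–Vlasov Flows) Let $b(x)$ and $K(x,x')$ be Lipschitz on a flat torus. The time-one map of the McKean–Vlasov equation, acting on probability measures, has topological entropy at most $\|K\|_\infty^2/(2\sigma^2)$.*

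## 4 CONSTRUCTING OPTIMAL MEAN-FIELD PREDICTORS

We first show that graphon predictors can be programmed. A *register* is a random vector $S$, jointly distributed with $\theta$, that includes $U$. It describes what an agent knows. A *run* is a graphon predictor on an interval $[0,\tau]$.

**Definition 4.1.** *(Availability) A register $S$ is available at cost $e$ if the following holds for every $\delta>0$. There are a run with duration $\tau\le\delta$ and energy at most $e+\delta$, a measurable map $T$, and a coupling preserving $(\theta,U)$, such that*
$$\mathbb P\big(|T(U,X_\tau)-S|>\delta\big)\le\delta.$$

The register $(U,X_0)$ is available at cost zero.

**Proposition 4.2.** *(Realization) Assume (H3), and let $S$ be available at cost $e$.*

*(a) Measurable functions of $S$ can be added to it for free. Limits in probability of registers available at costs $e_n$ are available at cost $\limsup e_n$.*

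*(b) Let $\kappa(S,S')$ be a square-integrable vector-valued kernel, and let $\xi$ be a fresh standard normal vector. Then*
$$\big(S,\ \mathbb E[\kappa(S,S')\mid\theta,S]+\xi\big)$$
*is available at cost $e+\mathbb E|\kappa|^2$.*

*(c) Let $Z_t=Z(t,S)\in\mathbb R^d$ be bounded and measurable. There are graphon predictors with $\limsup\mathcal E\le e$ and $\int_1^{H+1}\mathbb E|X_t-Z_t|^2dt\to0$.*

We call (b) *listening with kernel $\kappa$*. The zero kernel supplies private randomness. A *group* $\mathcal G$ of mass $q$ consists of the agents selected by a private coin of bias $q$, and expectations for a group are conditional on membership. The kernel $q^{-1}\mathbf 1_{\mathcal G}(S)\mathbf 1_{\mathcal G}(S')\kappa$ performs the listening step $\kappa$ inside the group, at cost equal to the group's expectation of $|\kappa|^2$. A group can thus do anything the population can, at the same cost.

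A group *holds* $z=z(\theta)$ *at precision* $P$ if its register contains $z+P^{-1/2}\xi$, with $\xi$ standard normal given $\theta$.

**Proposition 4.3.** *(Four Operations) In (a)–(c), a group of mass $q$ has a scalar $V$ in its register, $z=\mathbb E[V|\theta]$, and $v>0$ is a constant.*

*(a) Refinement. Suppose $\operatorname{Var}(V|\theta)\le v$, and let $P=P(\theta)>0$ be bounded and in the register. The group can obtain $z$ at precision $P$, with fresh noise, at cost $2\,\mathbb E\log^+(vP)+3$.*

*(b) Amplification. Suppose $\mathbb E[V^2|\theta]\le v$, and let $P\in[1,1/q]$ be constant. With the help of the whole population, the group can obtain $z$ at precision $P$ at total cost $\log P+3v+2$.*

*(c) Agreement. Suppose $\operatorname{Var}(V|\theta)\le1$. At a cost bounded by an absolute constant, the group can obtain a countably valued function $c(\theta)$ with $|c-z|\le1/2$.*

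*(d) Debiasing. Suppose the group holds $x(\theta)\in\mathbb R^p$ as $V=x+\rho\xi$, and let $G\in C_b^2$. At cost $8p$ it can obtain $\hat G$ with*
$$\mathbb E[\hat G|\theta]=G(x),\qquad\mathbb E\big[|\hat G-G(V)|^2\,\big|\,\theta\big]\le C_G\,\rho^4 .$$

The coefficients of $\log P$ in (a) and (b) differ by a factor of two. Amplification needs a signal of bounded size, which agreement provides by supplying a common center. Debiasing keeps the population mean exactly on the true orbit, where any bias could grow exponentially. Together these operations advance the dynamics by a block of $\ell$ steps.

**Proposition 4.4.** *(One Block) There are $\rho_\ell\in(0,1]$ and $\omega_\ell\to0$, depending only on $(f,\pi)$, with the following property. Suppose a group of mass $q$ holds $x(\theta)\sim\pi$ at precision $\rho^{-2}$, where $\rho\le\rho_\ell$. It can obtain $f^\ell(x)$ at the same precision*

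*(A) at cost $(4\chi+\omega_\ell)\ell$, for any $q$;*

*(B) at cost $(2\chi+\omega_\ell)\ell$, if $q\le e^{-2\ell\lambda_1^+}$.*

The optimal predictor uses (A) with the whole population up to step $J$, and (B) with a small group afterwards.

## 5 RELATED WORK

**Neural Differential Equation Models.** Universal approximation is known for neural controlled differential equations (Kidger et al., 2020) and for measure-dependent drifts (Lyu et al., 2026). Park & Kong (2026) and Chen et al. (2026) compare finite systems with their mean-field limits. These results do not give the cost of a forecast. Our device for moving agents follows the approximation of maps by flows in Li et al. (2023).

**Entropy Methods for Mean-field Systems.** The proof of Proposition 3.1 adapts the reversed relative entropy computation from propagation of chaos (Lacker, 2023; see Cattiaux, 2024, for its history). Its one-agent case is the classical Gaussian channel bound (Duncan, 1970). What we add is the joint trade-off between one agent and many, and its attainability.

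**Estimation under Communication Constraints.** Entropy is the critical rate for estimating a nonlinear system when an encoder sees the state (Kawan & Yüksel, 2018). For linear state feedback over a Gaussian channel, the critical signal-to-noise ratio is twice the sum of the unstable exponents (Braslavsky et al., 2007). Theorem 2.3 shows that a coalition reaches the corresponding rate with no informed encoder. Recentering and rescaling go back to Schalkwijk & Kailath (1966).

Gaussian precision dynamics in a continuum of agents appear in Amador & Weill (2012), and majority boosting under noise in Feinerman et al. (2014). Su & El Gamal (2010) and Xu & Raginsky (2017) give information bounds for distributed computation on finite networks. Our debiasing step is a version of randomized multilevel estimation (Rhee & Glynn, 2015; Blanchet & Glynn, 2015).

## 6 EXAMPLES

**Chaotic Flows.** Let $\Phi$ be a smooth flow in $\mathbb R^d$ with a hyperbolic attractor, and let $\pi$ be a mixing SRB measure on it. Take $f=\Phi_1$ and $\Gamma(u,x)=\Phi_u(x)$, cut off far from the attractor. For small $\delta$, the map $\delta^{-1}\int_0^\delta\Phi_u\,du$ is $C^1$-close to the identity on a large ball, so (H2) holds. Each unit of horizon costs $2h$ for the coalition and $4h$ for individuals.

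**The Logistic Map.** Take $f(x)=4x(1-x)$ with its arcsine law, and $\Gamma(u,x)=((1-u)x+uf(x),0)$, both cut off away from $[0,1]$. Integrating the first coordinate against $4-6u$ recovers $x$. Here $h=\chi=\log2$, so the two costs per step are $2\log2$ and $4\log2$.

**Bounded Forces.** If $|K|\le K_0$, then $\mathcal E\le K_0^2(H+1)/\sigma^2$. Solving the tasks of Theorem 2.3 therefore requires $K_0^2\ge2h\sigma^2$, whatever the network size, the training method or the number of observations.

## 7 CONCLUSION

Under Pesin's formula, a mean-field predictor pays two units of energy per nat that its coalition forecasts, and two more per nat that its members forecast individually. The result concerns capacity. The construction uses knowledge of the dynamics, large drifts and short bursts of high gain. We do not bound the network size or the number of agents it needs, and we do not claim that training finds it. When $h<\chi$, our two bounds do not meet.

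# A APPENDIX

## A.1 NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $H$, $J$ | Coalition and individual horizons |
| $h$, $\chi$ | Entropy and sum of positive Lyapunov exponents |
| $\mathcal E$ | Interaction energy |
| $S$, $S'$ | A register and a conditionally independent copy given $\theta$ |
| $\mathcal G$, $q$ | A group and its mass |
| $\xi$ | A standard normal variable, which may change between uses |
| $C_b^2$ | Bounded $C^2$ maps with bounded first and second derivatives |

## A.2 MATHEMATICAL BACKGROUND

**(B1) Girsanov's formula.** An SDE with noise $\sigma\,dB$ and a measurable drift of linear growth is weakly well posed. For two such drifts $\beta,\tilde\beta$ and a common initial law, the path laws satisfy
$$\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})=\frac1{2\sigma^2}\,\mathbb E_{\mathbb P}\int|\beta-\tilde\beta|^2dt .$$

**(B2) Mutual information.** For any family of laws $\mathbb Q_Z$ depending only on $Z$,
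$$I(\theta;Y|Z)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y|\theta,Z)\,\|\,\mathbb Q_Z\big).$$

**(B3) Entropy** (Walters, 1982). The entropy $h$ is the supremum of $h(f,\mathcal P)$ over finite partitions with $\pi$-null boundaries. The cells visited in $n$ consecutive steps have joint entropy at least $n\,h(f,\mathcal P)$. For a continuous map of a compact metric space, topological entropy is the supremum of $h$ over invariant laws.

**(B4) Oseledets' theorem.** Let $s_i^\ell(x)$ be the maximum of $1$ and the $i$-th largest singular value of $\nabla f^\ell(x)$. Then $\ell^{-1}\log s_i^\ell\to\lambda_i^+$ $\pi$-almost surely. These functions are uniformly bounded, so they also converge in $L^1(\pi)$.

## A.3 ASSUMPTIONS

1. **(H1)** The map $f$ is in $C_b^2$, and $\pi$ is invariant, ergodic and compactly supported. The map $\Gamma$ is bounded, measurable, and uniformly Lipschitz in its second argument.
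2. **(H2)** There are a bounded measurable $\phi:[0,1]\to\mathbb R^{p\times d}$ and $G_0\in C_b^2(\mathbb R^p;\mathbb R^k)$ such that
$$G_0\Big(\int_0^1\phi(u)\Gamma(u,x)\,du\Big)=x\qquad\text{for }x\in\operatorname{supp}\pi .$$
3. **(H3)** We have $d\ge2$ and $\sigma,\sigma_0>0$. The graphon $W$ is continuous and positive on $[0,1]^2$.

Assumption (H3) includes the exponential graphon of Park & Kong, and their cosinusoidal graphon when its constant term dominates.

## A.4 PROOFS

### A.4.1 THE INFORMATION INEQUALITY

*Proof of Proposition 3.1.* Write $K_{ij}$ for the force of agent $j$ on agent $i$, and $m_i$ for the mean force on agent $i$. At each time,
$$\mathbb E[K_{12}\cdot m_1]=\mathbb E|m_1|^2,\qquad\mathbb E[K_{12}\cdot K_{13}]\le\mathbb E|m_1|^2 .$$
In the mean-field system both relations are equalities, by conditional independence. In the sampled system, the first follows from exchangeability. The second holds because $\mathbb E|m_1|^2$ is a convex combination of $\mathbb E[K_{12}\cdot K_{13}]$ and the larger quantity $\mathbb E|K_{12}|^2$. Expanding the square gives
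$$\mathbb E\Big|m_1-\frac1n\sum_{j=2}^nK_{1j}\Big|^2\le\frac{(n-1)\mathbb E|K_{12}|^2-(n-2)\mathbb E|m_1|^2}{n^2}. \tag{3}$$

Define a reference system by replacing $m_i$ with $\frac1n\sum_{j\le n,\,j\ne i}K_{ij}$ for each $i\le n$. In the sampled case, leave the other drift functions unchanged. The tagged agents of the reference system are autonomous, so their law given their initial data does not depend on $\theta$.

Put $\mathcal M=\sigma^{-2}\int\mathbb E|m_1|^2dt$. Apply (B1), project onto the tagged agents, and use (B2) and (3). This gives
$$\Delta_n\le\frac{(n-1)\mathcal E-(n-2)\mathcal M}{2n}\qquad(n\ge1).$$
For $n=1$ this reads $\Delta_1\le\mathcal M/2$. Substituting $\mathcal M\ge2\Delta_1$ for $n\ge2$ proves (2). $\square$

### A.4.2 THE LOWER BOUND

**Lemma A.1.** *Let $f$ preserve a law $\pi$ on a Polish metric space, with entropy $h>h'$, and let $\theta\sim\pi$. There is $\delta>0$ such that, for every $L\ge1$, any functions $\hat\theta_j$ of a random variable $Z$ satisfy*
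$$\frac1L\sum_{j=1}^L\mathbb E\operatorname{dist}(\hat\theta_j,f^j\theta)\le\delta\quad\Longrightarrow\quad I(\theta;Z)\ge h'L .$$

*Proof.* Choose $\mathcal P$ as in (B3) with $h(f,\mathcal P)>h'$. Let $D(x)$ be the distance from $x$ to the complement of its cell. It is positive almost surely. By Markov's inequality, the probability that $\hat\theta_j$ and $f^j\theta$ lie in different cells, averaged over $j$, is at most
$$p_\delta=\pi(D\le\sqrt\delta)+\sqrt\delta ,$$
and $p_\delta\to0$ as $\delta\to0$. Let $h_2$ be the binary entropy function. For $p_\delta\le1/2$, Fano's inequality and concavity give
$$I(\theta;Z)\ge L\big(h(f,\mathcal P)-h_2(p_\delta)-p_\delta\log|\mathcal P|\big).$$
This is at least $h'L$ for small $\delta$. $\square$

*Proof of Theorem 2.3(i).* We may assume $h>0$. Fix $h'\in(0,h)$ and put $n=\lceil R^2/\varepsilon^2\rceil$.

**1. Initial information.** Partition $\operatorname{supp}\pi$ into at most $Cn^{k/2}$ cells of diameter at most $n^{-1/2}$. For two states in one cell, the relative entropy between the laws of $n$ observations is at most $\mathrm{Lip}(\Gamma)^2/(2\sigma_0^2)$. Conditioning on the cell and using (B2),
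$$I_1^0\le I_n^0\le\tfrac k2\log n+C=o(H).$$

**2. Final information.** The average $\bar X$ of $n$ agents differs from the coalition forecast by at most $R^2/n$ in time-averaged mean square. Its time-averaged mean-square error is therefore at most $4\varepsilon^2$. By (H2), the estimates
$$\hat\theta_j=G_0\Big(\int_0^1\phi(u)\bar X_{j+u}\,du\Big)$$
satisfy $\frac1H\sum_{j=1}^H\mathbb E|\hat\theta_j-f^j\theta|\le C\varepsilon$. For large $H$, Lemma A.1 gives $I_n^0+\Delta_n\ge h'H$. The same argument for one agent gives $I_1^0+\Delta_1\ge h'J$.

**3. Conclusion.** By (2),
$$\mathcal E/2\ge h'H+(1-2/n)h'J-o(H).$$
Since $n\to\infty$ and $h'<h$ is arbitrary, (i) follows.

The argument applies to sampled predictors with $N\ge n$. If $N<n$, then $\Delta_N=0$ and $I_N^0=o(H)$. Step 2 applied to all $N$ agents then shows that the task cannot be solved for large $H$. Finally, we used only that each output is a function of the agent's label and path, which gives the extension to aggregation weights. $\square$

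*Proof of Corollary 3.2.* The time-one map $F$ is continuous for the Wasserstein distance $W_1$. Draw the initial law $\theta$ from an $F$-invariant measure of entropy $h>h'$.

Almost surely $\theta$ is in the image of $F$. By (B1), it has bounded relative entropy with respect to a time-one solution of the heat equation. Such solutions have uniformly bounded densities. Hence $\mathrm{KL}(\theta\|\mathrm{Leb})\le C$, and $I_n^0\le Cn$.

Take $\delta$ from Lemma A.1. Fix $n\ge2$ such that the empirical measure of $n$ samples from any law on the torus has expected $W_1$ error at most $\delta$. Over $L$ time units, Lemma A.1 and (2) give
$$h'L\le Cn+L\|K\|_\infty^2/(2\sigma^2).$$
Let $L\to\infty$ and apply (B3). $\square$

### A.4.3 REALIZATION BY GRAPHON PREDICTORS

*Proof of Proposition 4.2.* The claim about limits in (a) follows from Definition 4.1 by gluing couplings. Continuous functions preserve availability. Every measurable function of $S$ is a limit in probability of continuous ones, so (a) holds. We prove (b) and (c) in four steps.

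**1. Moving the agents.** Let $Z=Z(S)\in\mathbb R^d$ be bounded. We claim that there are runs, with durations tending to zero and limiting energy at most $e$, whose final positions approach $Z$ in $L^2$.

By (a) and truncation, some such run has a bounded readout $T(U,X_\tau)$ close to $Z$ in $L^2$. Fix this run. We may take $T$ continuous. Choose an open cube $\Omega$, containing the closure of the range of $T$, such that $\mathbb E[(1+|X_\tau|^2)\mathbf 1_{X_\tau\notin\Omega}]$ is small. Partition the labels into short intervals $I$. Choose finitely many small disjoint closed boxes $C_i\subset\Omega$ that miss arbitrarily little of the mass in $\Omega$. On $I\times C_i$, the map $T$ is close to a constant $T_{I,i}$.

For each $I$, there is a smooth time-dependent vector field supported in $\Omega$ whose time-one map sends each $C_i$ close to $T_{I,i}$. To build it, contract each box towards its center. Then carry small neighborhoods of the centers along noncolliding paths to distinct points near the targets. Such paths exist because $d\ge2$.

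Append these fields to the run as the drift, accelerated by $1/\eta$ for time $\eta$, with $a=0$. This uses no energy. By Grönwall's inequality, the noise changes the endpoint by $O(\sqrt\eta)$ in $L^2$. The claim follows.

For fixed bounded Lipschitz coefficients, Grönwall's inequality also shows that the paths and the energy depend continuously on the initial positions in $L^2$. We may therefore analyze any fixed next stage as if it started exactly at $Z$.

**2. One set of listeners.** Suppose
$$\kappa(S,S')=\mathbf 1_A(S)\,W(U,U')\,g(S'),$$
where $g$ is scalar, bounded, and zero on $A$. Put $m=\mathbb E[\kappa|\theta,S]$. We show that $(S,m+\mathbf 1_A\xi)$ is available at cost $e+\mathbb E\kappa^2$. By (a), it suffices to retain, in place of $S$, the label and an arbitrary finitely valued integer code $M(S)$ that determines $\mathbf 1_A(S)$.

Choose a Lipschitz $\zeta:\mathbb R\to[0,1]$ with $\zeta(M)=\mathbf 1_A(S)$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Reset the clock and run the following stage for time $\tau=\eta^8$:
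$$X_0=-\eta\,g(S)\,\mathbf e_1+\eta^2M\,\mathbf e_2,\qquad b=0,\qquad a(x)=\sigma r_0\,\eta^{-5}\zeta(x_2/\eta^2).$$
The force is $O(\eta^{-5})$, so $\sup_{t\le\tau}|X_t-X_0|=O(\eta^3)$ in $L^2$. The map $r_0\psi$ is 1-Lipschitz and is the identity near zero. Hence, in $L^2$ and uniformly in $t$,
$$\zeta(X_{t,2}/\eta^2)=\mathbf 1_A(S)+O(\eta),\qquad\eta^{-1}r_0\psi(X_t-X'_t)=\big(g(S')-g(S)\big)\mathbf e_1+O(\eta).$$
Since $\mathbf 1_Ag=0$, it follows that $\sigma^{-1}\eta^4K=\kappa\,\mathbf e_1+O(\eta)$ in $L^2$. The energy of the stage thus tends to $\mathbb E\kappa^2$, and
$$\frac{X_{\tau,1}-X_{0,1}}{\sigma\eta^4}=m+\xi+O(\eta),\qquad\xi=\eta^{-4}B_{\tau,1}.$$

Rounding $X_{\tau,2}/\eta^2$ recovers $M$ with probability tending to one. On $A$ we have $X_{0,1}=0$, so $X_{\tau,1}$ recovers $m+\xi$. Off $A$ the required output is zero. This readout is continuous almost everywhere and $X_\tau$ has a density, so the approximation in Step 1 applies for each fixed $\eta$. Now let $\eta\to0$.

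**3. General kernels.** Treating coordinates in turn, we may assume that $\kappa$ is scalar. Take nested finite partitions of the register space that generate its Borel sets, with the labels in each cell of the $n$-th partition confined to an interval of length $2^{-n}$. Write $[S]$ for the cell of $S$, and set $\kappa_n=\mathbb E[\kappa\mid[S],[S']]$. By martingale convergence, $\kappa_n\to\kappa$ in $L^2$.

For each cell $A$ in turn, pick a label $u_A$ from it and apply Step 2 with
$$g(S')=\mathbf 1_{A^c}(S')\,\kappa_n(A,[S'])/W(u_A,U').$$
Then add the outputs. The listener sets are disjoint, so this proves (b) for the kernel
$$\tilde\kappa_n=\mathbf 1\{[S]\ne[S']\}\,\frac{W(U,U')}{W(u_{[S]},U')}\,\kappa_n .$$
The labels $U,U'$ are independent and uniform, so $\mathbb P([S]=[S'])\to0$. The ratio of graphon values tends to one uniformly. Thus $\tilde\kappa_n\to\kappa$ in $L^2$, and (a) gives (b).

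**4. Displaying the forecast.** Approximate $Z_t$ in $L^2(dt\otimes\mathbb P)$ by $z_M(t)$, where $M(S)$ is finitely valued and the $z_i$ are smooth curves on $[0,H+1]$. Since $d\ge2$, small generic translations ensure that the curves never collide. Let $\zeta$ be a smooth cutoff equal to one near the origin, with support small enough that its translates along the curves are disjoint. Start at $z_M(0)$, with $a=0$ and
$$b(t,x)=\sum_i\zeta(x-z_i(t))\,\big[\dot z_i(t)-\Lambda(x-z_i(t))\big].$$
Until it leaves a fixed ball, $X_t-z_M(t)$ is an Ornstein–Uhlenbeck process of rate $\Lambda$ started at zero. Hence $\sup_t|X_t-z_M(t)|\to0$ in probability as $\Lambda\to\infty$. The drift vanishes outside a fixed ball, so $\sup_t|X_t|\le C+2\sigma\sup_t|B_t|$, and the convergence also holds in $L^2$.

Fix a large $\Lambda$ and append this stage to the runs of Step 1. The resulting time shift tends to zero, which proves (c). $\square$

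### A.4.4 THE FOUR OPERATIONS

*Proof of Proposition 4.3.* Listening with $\sqrt Q\,(V'-V)$ gives $z$ at precision $Q$, after dividing by $\sqrt Q$ and adding $V$. The cost is $2\,\mathbb E[Q\operatorname{Var}(V|\theta)]$. Listening with $\sqrt Q\,V'$ gives the same precision at cost $\mathbb E[QV^2]$. Independent Gaussian estimates can be averaged so that their precisions add.

**(a) Refinement.** Use the first kernel to obtain precision $P_0=\min(P,1/v)$, at cost at most $2$. Put $r=(P/P_0)^{1/n}$ and $P_i=r^iP_0$. To pass from $P_i$ to $P_{i+1}$, apply the first kernel to the current estimate with $Q=P_{i+1}-P_i$, and average. Each step costs $2\,\mathbb E(r-1)$. As $n\to\infty$, the quantity $2n(r-1)$ converges uniformly to $2\log^+(vP)$. Take $n$ large.

**(b) Amplification.** First, the whole population listens with $q^{-1/2}\mathbf 1_{\mathcal G}(S')V'$. The conditional mean is $\sqrt q\,z$, so everyone holds $z$ at precision $q$. The cost is at most $v$.

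Next, the population raises its precision from $q$ to $qP\le1$ along a fine geometric sequence $P_i$, using the second kernel. The cost is
$$\sum_i(P_{i+1}-P_i)\big(\mathbb Ez^2+1/P_i\big)\le v+\log P+1 .$$
Call the resulting estimate $\tilde V$. Finally, the group listens to the population with $\sqrt P\,\mathbf 1_{\mathcal G}(S)\tilde V'$. It obtains precision $P$ at cost
$$qP\big(\mathbb Ez^2+1/(qP)\big)\le v+1 .$$

**(c) Agreement.** Let $\mathrm{rd}$ denote rounding to the nearest integer. For $\beta\in[0,1]$, let $g_0$ be the distance from $z+\beta$ to $\mathbb Z+\frac12$. If $\beta$ is uniform, then $g_0$ is uniform on $[0,\frac12]$. By Fubini's theorem, we can fix a deterministic $\beta$ with $\mathbb E\log^3(1/g_0)\le C$. Define
$$V_0=V+\beta,\qquad z_j=\mathbb E[V_j|\theta],\qquad V_j=\mathrm{rd}\Big(z_{j-1}+\frac{\xi_j}{6j}\Big).$$
With the first kernel, step $j$ costs $72j^2\,\mathbb E\operatorname{Var}(V_{j-1}|\theta)$.

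Fix $\theta$ with $g_0>0$. By an integer translation and a reflection, assume $z_0\in[0,\frac12)$, and put $g_j=\frac12-z_j$. Let $\bar\Phi$ be the normal tail function. For $x\in[0,\frac12)$,
$$\mathbb E\,\mathrm{rd}(x+\eta\xi)=\sum_{i\ge0}\Big[\bar\Phi\Big(\frac{i+\frac12-x}\eta\Big)-\bar\Phi\Big(\frac{i+\frac12+x}\eta\Big)\Big].$$
This alternating series has nonincreasing terms, so its sum lies between $0$ and its first term. By induction $z_j\in[0,\frac12)$, and
$$g_j\ge\tfrac12-\bar\Phi(6jg_{j-1})\ge\min\big(2g_{j-1},\tfrac13\big).$$
Here we used $\frac12-\bar\Phi(t)\ge\frac13\min(t,1)$ for $t\ge0$.

Thus $g_j\ge\frac13$ for $j\ge j_0=\lceil\log_2(1/g_0)\rceil$. For $j>j_0$,
$$\mathbb P(V_j\ne0\,|\,\theta)\le2\bar\Phi(2j)\le e^{-2j^2}.$$
The conditional fourth moments of the $V_j$, $j\ge1$, are bounded by an absolute constant. By Cauchy–Schwarz, $\operatorname{Var}(V_j|\theta)\le Ce^{-j^2}$ for $j>j_0$. The total cost of all steps is therefore at most $C\,\mathbb E(1+j_0)^3\le C'$.

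In the original coordinates, $V_j\to\mathrm{rd}(z+\beta)$ in probability. Proposition 4.2(a) makes $c=\mathrm{rd}(z+\beta)-\beta$ available.

**(d) Debiasing.** Put $\mathsf Q_tG(x)=\mathbb EG(x+\sqrt t\,\xi)$ and $t_l=\rho^22^{-l}$. Each agent privately draws a level $L\ge1$ with probabilities $p_l=2\cdot3^{-l}$. It listens with $(V'-V)/\sqrt{t_L}$ and obtains $Y=x+\sqrt{t_L}\,\xi$. The cost is $2p\,\mathbb E2^L=8p$. Set
$$\hat G=G(V)+p_L^{-1}\,(G-\mathsf Q_{t_L}G)(Y).$$
Since $\|G-\mathsf Q_tG\|_\infty\le Ct$, the correction has conditional second moment at most $C\rho^4\sum_l(3/4)^l$. Since $2t_l=t_{l-1}$, the mean telescopes:
$$\mathbb E[\hat G|\theta]=\mathsf Q_{t_0}G(x)+\sum_{l\ge1}\big(\mathsf Q_{t_l}G-\mathsf Q_{t_{l-1}}G\big)(x)=G(x).\qquad\square$$

### A.4.5 THE UPPER BOUND

*Proof of Proposition 4.4.* Write $G=f^\ell$ and $V=x+\rho\xi$.

**1. A common frame.** Apply agreement to each coordinate of $V/\rho$. The group obtains $c(\theta)$ with $|c-x|\le\rho\sqrt k/2$. Apply debiasing to obtain $\hat G$. The cost so far is bounded in terms of $k$.

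Let $O$ be the left orthogonal factor in a singular value decomposition of $\nabla G(c)$. Put $s_i=s_i^\ell(c)$ and $\Sigma=\operatorname{diag}(s_i)$. These are functions of $c$, so they are common to the group. Define
$$Z=\rho^{-1}\Sigma^{-1}O^\top\big(\hat G-G(c)\big),\qquad z=\mathbb E[Z|\theta]=\rho^{-1}\Sigma^{-1}O^\top\big(G(x)-G(c)\big).$$
Taylor's formula and Proposition 4.3(d) give $\hat G-G(c)=\nabla G(c)(V-c)+r$, where $\mathbb E[|r|^2|\theta]\le C_\ell\rho^4$. Both $\Sigma^{-1}$ and $\Sigma^{-1}O^\top\nabla G(c)$ have norm at most one. For small enough $\rho_\ell$, it follows that
$$\mathbb E[|Z|^2|\theta]\le v,\qquad \log s_i\le\log s_i^\ell(x)+1, \tag{4}$$
where $v$ depends only on $k$. The second inequality uses that $s_i^\ell\ge1$ is Lipschitz.

**2. Restoring the precision.** We obtain each $z_i$ at precision $s_i^2$.

In case (A), apply refinement. The cost is at most $4\,\mathbb E\log s_i+C$.

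In case (B), first amplify to precision $P_i=e^{2\ell\lambda_i^+}\le1/q$. Then refine, with variance bound $1/P_i$. The cost is at most
$$2\ell\lambda_i^++4\,\mathbb E\big(\log s_i-\ell\lambda_i^+\big)^++C .$$

In both cases $C$ depends only on $k$. By (4) and (B4), the sums over $i$ are at most $4\chi\ell+o(\ell)$ and $2\chi\ell+o(\ell)$ respectively, uniformly in $\rho$ and $q$.

**3. Returning to the original coordinates.** Each coordinate used fresh noise, so the group now has $\hat z=z+\Sigma^{-1}\xi$. It forms
$$G(c)+\rho\,O\Sigma\hat z=G(x)+\rho\,O\xi .$$
Given $\theta$, the vector $O\xi$ is standard normal. $\square$

*Proof of Theorem 2.3(ii).* Fix $\ell$, and let $\rho\le\rho_\ell$.

**1. Initialization.** The vector $\phi(U)X_0$ has bounded conditional variance and conditional mean $\int_0^1\phi(u)\Gamma(u,\theta)du$. Obtain this mean at precision one. Debiasing with $G_0$ gives an unbiased estimate of $\theta$ with bounded conditional variance. Refine each coordinate to precision $\rho^{-2}$. The total cost is at most $C+4k\log(1/\rho)$.

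**2. Propagation.** The whole population performs $\lfloor J/\ell\rfloor$ blocks of type (A). A group of mass $q=e^{-2\ell\lambda_1^+}$ then continues with blocks of type (B), until $\lfloor H/\ell\rfloor$ blocks are complete. Proposition 4.4 applies to each block because $\pi$ is invariant. Participants store the estimates $V_i=f^{i\ell}\theta+\rho\xi_i$.

**3. Forecast.** Write $t=i\ell+r+u$, with integers $i\ge0$ and $0\le r<\ell$, and $u\in[0,1)$. Put $\hat y_t=\Gamma(u,f^r(V_i))$. Among the participants, its root mean square error is at most $C_\ell\rho$. Define
$$Z_t=\hat y_t\quad(t<J+1),\qquad Z_t=q^{-1}\mathbf 1_{\mathcal G}\,\hat y_t\quad(t\ge J+1).$$
Take $\rho=\min(\rho_\ell,\varepsilon/(2C_\ell))$. Then $Z$ meets both accuracy requirements with $\varepsilon/2$ in place of $\varepsilon$. Moreover $\mathbb E|Z_t|^2\le\|\Gamma\|_\infty^2/q<R^2$ for large $H$. By Proposition 4.2(c), some graphon predictor solves the task with
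$$\mathcal E\le4\chi J+2\chi(H-J)+\omega_\ell H+C'_\ell\big(1+\log(1/\varepsilon)\big).$$
Divide by $H$, let $H\to\infty$, and then let $\ell\to\infty$. This proves (ii).

**4. Sampling and neural coefficients.** The construction leaves slack in each nontrivial constraint. Its coefficients are bounded and Lipschitz in space. Conditionally on $\theta$, the synchronous coupling of Sznitman (1991) gives $\mathbb E\sup_t|X_t^{i,N}-X_t^i|^2\le C/N$, with $C$ depending on the predictor. Hence the errors, spread and energy converge as $N\to\infty$.

Next, take uniformly bounded clipped networks $(a_n,b_n)$ converging to $(a,b)$ almost everywhere. Let $D_n(t)$ be the relative entropy of the original law of $(U,X_{[0,t]})$ with respect to the network's, given $\theta$. By (B1) and Pinsker's inequality,
$$D_n(t)\le C\int_0^t\Big(\mathbb E\big[(|a_n-a|^2+|b_n-b|^2)(s,U,X_s)\,\big|\,\theta\big]+D_n(s)\Big)ds .$$
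Since $(U,X_s)$ has a density, dominated convergence and Grönwall's inequality give $D_n\to0$. The forces and fourth moments are uniformly bounded, so the errors, spread and energy again converge. $\square$

*Proof of Proposition 2.4.* The proof of Proposition 4.2 applies to $\theta$ in any Polish space. Let $x\in\mathbb R^p$ collect the first $p$ real Fourier coefficients of $\theta$. Then $x=\mathbb E[\phi(U)X_0|\theta]$ for a bounded matrix function $\phi$. By martingale convergence, $\mathbb E[y_t|\theta]$ can be approximated in $L^2(dt\otimes\mathbb P)$ by $F(t,x)$, with $p$ large and $F$ bounded and Lipschitz.

A group of mass $q$ listens with $\rho^{-1}\mathbf 1_{\mathcal G}(S)\phi(U')X'_0$. It obtains $x+\rho\xi$ at cost at most $Cq/\rho^2$. Set
$$Z_t=q^{-1}\mathbf 1_{\mathcal G}\,F(t,x+\rho\xi).$$
Then $\mathbb E[Z_t|\theta]$ is within $C\rho$ of $F(t,x)$. Choose $\rho$ small, then $q$ small, and apply Proposition 4.2(c). $\square$
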